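# Separating a developmental landscape from growth: sharp limits for two, three, four and five snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Population snapshots confound the motion of cells with their division and death. Zhang, Maddu, Qiu and Chardès propose to counter this by taking drift and growth to be autonomous. We determine what this assumption achieves when the drift is also a gradient, on the $d$-dimensional torus with known constant isotropic diffusivity. For sufficiently close, equally spaced times, two snapshots of a smooth model are compatible with every potential in a given Hölder ball. Three determine both potential and growth among models of bounded norm, in every dimension, under a generic Morse condition.

We then estimate a $\beta$-Hölder growth rate at a point from about $N$ cells, for $d\ge3$ and non-integer $\beta>2d+6$. The minimax error is at least of order $N^{-\beta/(2\beta+d+7)}$ with three snapshots, $(N/\log N)^{-\beta/(2\beta+d+6)}$ with four, and $N^{-\beta/(2\beta+d+6)}$ with any number in a bounded time interval. These bounds hold around every smooth model. Around generic models, with close equal spacing, they are attained by three, four and five snapshots respectively.

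## 1 Introduction

Sequencing destroys a cell, so a developmental time course consists of a few unpaired populations. A cell state may become more common between two of them because cells move into it, or because the cells already there divide faster.

Zhang et al. [1] fit drift and growth jointly with their UPFI algorithm. They prove, for Ornstein–Uhlenbeck processes, that time-dependent growth can hide a change of drift. They therefore recommend autonomous models, which they motivate by Waddington's landscape. Their experimental dataset has three time points in ten dimensions. We ask whether so few snapshots can separate a landscape from growth, and how accurate any method can be.

**Landscape dynamics with growth.** Cells diffuse on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with drift $-\nabla V$ and net growth rate $g$. After rescaling time by the known diffusivity, their density solves

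$$\partial_t\rho_t=L\rho_t:=\Delta\rho_t+\nabla\cdot(\rho_t\nabla V)+g\rho_t. \tag{1}$$

Write $\ell_t=\log\rho_t$. A *model* is a triple $\theta=(V,g,\ell_0)$ with $\int V=0$. We fix a non-integer $\beta>6$ and set

$$\|\theta\|=\|V\|_{C^{\beta+2}}+\|g\|_{C^\beta}+\|\ell_0\|_{C^{\beta+2}}.$$

The two zeroth-order terms of (1), $\Delta V$ and $g$, then have the same regularity. "Smooth" means $C^\infty$.

**Problem statement.** We take $K+1$ snapshots at times $0=t_0<\dots<t_K\le T$. The first question is whether the densities $\rho_{t_i}$ determine $\theta$.

For the second, the snapshots are independent Poisson samples with intensities $n_i\rho_{t_i}$, where the $n_i$ are known and $\sum_in_i=N$. Cell counts therefore track the total mass, as in [1]. Given a smooth model $\theta^\circ$, a radius $r>0$ and a state $x_0$, we study

$$\mathcal R_N=\inf_{\hat g}\sup_{\theta\in\Theta_r}\big(\mathbb E_\theta|\hat g-g(x_0)|^2\big)^{1/2},\qquad \Theta_r=\{\theta:\|\theta-\theta^\circ\|\le r\}.$$

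**Related work.** Weinreb et al. [2] describe the ambiguities of inference from a stationary snapshot. Without growth, a complete time course determines a gradient drift [3, 4]. Guan et al. [5] also recover the diffusivity away from equilibrium, and show that three marginals at random times suffice within a countable family of candidates. Yu and Li [6] treat general autonomous diffusions from complete time courses, and propose growth as an extension.

The closest work is by Nguyen and Malysheva [7], who allow unknown growth and an unrestricted autonomous drift. They show that knowing both $\rho_t$ and $\partial_t\rho_t$ at $d$ times never suffices, while $d+1$ times suffice for generic Gaussian marginals with a common mean. Their minimax rate concerns circulation and is conditional on assumptions about a linearised experiment. We restrict the drift to gradients and use no time derivatives. We obtain thresholds independent of $d$, and matching rates in the nonlinear sampling model.

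Several tools have precedents. Rundell [8] recovers a zeroth-order coefficient from initial and final data when the rest of the equation is known. Reducing coefficient recovery to a transport equation is classical [9, 10, 11], and Bal and Ren [10] eliminate a zeroth-order coefficient by comparing two solutions. Our logarithmic cutoffs and random paths adapt the electrical proof of Pólya's recurrence theorem [12, Ch. 2]. Passing from a modulus of continuity to a linear estimator follows Donoho and Liu [13].

## 2 Methodology

**Comparing two models.** For models $\theta,\tilde\theta$, put $\phi=\tilde V-V$, $h=\tilde g-g$ and $z_t=\tilde\ell_t-\ell_t$. Equation (1) reads

$$\partial_t\ell=\Delta\ell+|\nabla\ell|^2+\nabla V\cdot\nabla\ell+\Delta V+g.$$

Subtracting the two equations gives the exact identity

$$\partial_tz=\Delta z+b_t\cdot\nabla z+F_t,\qquad b_t=\nabla(\ell_t+\tilde\ell_t+\tilde V),\qquad F_t=h+\Delta\phi+\nabla\ell_t\cdot\nabla\phi. \tag{2}$$

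A change of growth can cancel $F_t$ at one time, but it drops out of differences in time. For a spacing $\tau$, define

$$\delta^ju=\tau^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji u_{(i+1)\tau},\qquad X_j=\nabla\delta^j\ell .$$

Writing $X\phi=X\cdot\nabla\phi$, we have

$$\delta^jF=X_j\phi\qquad(j\ge1). \tag{3}$$

For a smooth model, $\delta^j\ell\to f_j:=\partial_t^j\ell_t|_{t=0}$ in $C^\infty$ as $\tau\to0$.

**One direction determines the landscape.** Three snapshots involve only the field $X_1$. This is enough because $X_1$ is itself a gradient. Throughout, $\alpha=1/16$ and $[\cdot]_\alpha$ is the Hölder seminorm. All proofs are in the appendices.

**Lemma 2.1 (Transport along a Morse flow).** *Let $f^\circ$ be a Morse function on $\mathbb T^d$, meaning that its critical points are non-degenerate. There is $C$ such that, for all $f$ in a $C^2$-neighbourhood of $f^\circ$ and all $\phi\in C^2$,*

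$$\max\phi-\min\phi\le C\,[\nabla f\cdot\nabla\phi]_\alpha .$$

This inequality gains no derivatives. We therefore cannot simply replace $\partial_tz$ by a difference quotient, since the error would contain derivatives of $\phi$. The next lemma bounds the error by $\|\phi\|_\infty$ alone.

**Lemma 2.2 (Three-snapshot estimate).** *Let $\|\theta\|,\|\tilde\theta\|\le M$ and $Z=\sum_{i=0}^2\|z_{i\tau}\|_{C^{2+\alpha}}$. For $\tau\le\tau_1(M)$,*

$$[X_1\phi]_\alpha\le C\tau^{(1-\alpha)/2}\|\phi\|_\infty+C_\tau Z,$$

$$\|F_\tau\|_{C^\alpha}+\sup_{t\le4\tau}\big(\|z_t\|_\infty+t\|\partial_tz_t\|_\infty\big)\le C_\tau(\|\phi\|_\infty+Z),$$

*where $C$ does not depend on $\tau$. Both bounds remain true with $z_t-c(t)$ and $F_t-c'(t)$ in place of $z_t$ and $F_t$, for any polynomial $c$ of degree at most two.*

**Why the number of snapshots matters.** The following heuristic guides the proofs. By (3), $K+1$ snapshots measure $\phi$ along $K-1$ directions. The least visible perturbation of width $1/\lambda$ spreads out along these directions so as to minimise its Dirichlet energy. Its visibility is thus the capacity of a unit ball inside a ball of radius $\lambda$ in $\mathbb R^{K-1}$. This capacity has order $1/\lambda$ on the line, $1/\log\lambda$ in the plane, and $1$ in every higher dimension.

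## 3 Results

**Identifiability.** At short spacing the threshold is three snapshots, whatever the dimension.

**Theorem 3.1 (Two snapshots fail and three suffice).** *Let $d\ge1$, let $\theta$ be smooth and let $M\ge\|\theta\|$. There are $\tau_0,C>0$ such that the following hold for $0<\tau\le\tau_0$.*

*(a) For every potential $\tilde V$ with $\|\tilde V\|_{C^{\beta+2}}\le M$, there is $\tilde g\in C^\beta$ such that $(\tilde V,\tilde g,\ell_0)$ has the same densities as $\theta$ at times $0$ and $\tau$. It satisfies*

$$\|h+\Delta\phi+\nabla\ell_0\cdot\nabla\phi\|_{C^\beta}\le C\tau\|\phi\|_{C^{\beta+1}}.$$

*(b) Suppose that $f_1$ is Morse. If $\|\tilde\theta\|\le M$ and the two models have the same densities at $0,\tau,2\tau$, then $\tilde\theta=\theta$. If only the normalised densities agree, then $\tilde V=V$ and $\tilde g-g$ is constant.*

Some non-degeneracy is needed in (b). If $\theta$ does not depend on the coordinate $x_1$, then $\phi=\phi(x_1)$ and $h=-\phi''$ give $F_t\equiv0$, and all marginals agree.

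**Lower bounds.** Define the rates $e_K(N)$ as follows.

| Snapshots $K+1$ | $e_K(N)$ |
|---|---|
| 3 | $N^{-\beta/(2\beta+d+7)}$ |
| 4 | $(N/\log N)^{-\beta/(2\beta+d+6)}$ |
| 5 or more | $N^{-\beta/(2\beta+d+6)}$ |

**Theorem 3.2 (Limits for every estimator).** *Let $d\ge3$ and $\beta>2d+6$. For every smooth $\theta^\circ$, every $x_0$ and $r>0$, and every fixed set of $K+1\ge3$ times, there is $c>0$ such that $\mathcal R_N\ge c\,e_K(N)$ for large $N$. The bound $\mathcal R_N\ge c\,e_4(N)$ holds uniformly over $K$, the times in $[0,T]$ and the allocation $(n_i)$. All these bounds hold even if $\rho_0$ is known.*

With two close snapshots, $\mathcal R_N$ does not tend to zero. To see this, apply Theorem 3.1(a) to a small multiple of a fixed $\phi$ with $\nabla\phi(x_0)=0$ and $\Delta\phi(x_0)\ne0$.

**Matching upper bounds.** Let $f_1,f_2,f_3$ be the functions associated with $\theta^\circ$. We use three conditions.

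- **(N1)** The function $f_1$ is Morse.
- **(N2)** The solution of $\dot x_t=\nabla f_1(x_t)$ started at $x_0$ converges to a local maximum $p$, and $\limsup_{t\to\infty}t^{-1}\log|\nabla f_1(x_t)|>-2\mu$. Here $\mu$ is the smallest eigenvalue of $-D^2f_1(p)$.
- **(N3)** At $x_0$, the vectors $\nabla f_1,\nabla f_2,\nabla f_3$ are linearly independent, and $\nabla f_1,\nabla f_2$ together with their iterated Lie brackets span $\mathbb R^d$.

**Theorem 3.3 (The lower bounds are sharp).** *Let $d\ge3$ and $\beta>2d+6$, and fix $x_0$. Conditions (N1)–(N3) hold on an open dense set of smooth models $\theta^\circ$, in the $C^\infty$ topology. Under these conditions, for every sufficiently small $\tau$ and every $0<r\le r_0(\tau)$, the design $t_i=i\tau$, $n_i=N/(K+1)$ satisfies*

$$\mathcal R_N\asymp e_K(N)\qquad(K=2,3,4)$$

*as $N\to\infty$ with $\tau$ and $r$ fixed.*

## 4 Discussion

In the setting of Theorem 3.3, autonomy and a gradient drift remove the ambiguity found in [1]. At a fixed budget of cells, a fourth snapshot improves the error by a power of $N$ and a fifth removes a logarithm. No further snapshots improve its order. Theorem 3.2 also constrains UPFI, and any other method, on every larger model class containing $\Theta_r$.

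The positive results need a compact state space, known noise and a short spacing. Their constants, including the admissible spacing, depend on the model and the dimension. The estimator is an existence construction, and we make no claim about its computational cost or about the rate attained by UPFI. We do not settle the case of widely spaced snapshots.

## References

[1] S Zhang, S Maddu, X Qiu, V Chardès, Inferring stochastic dynamics with growth from cross-sectional data. *NeurIPS* (2025), arXiv:2505.13197.

[2] C Weinreb, S Wolock, BK Tusi, M Socolovsky, AM Klein, Fundamental limits on dynamic inference from single-cell snapshots. *PNAS* 115 (2018).

[3] T Hashimoto, D Gifford, T Jaakkola, Learning population-level diffusions with generative RNNs. *ICML* (2016).

[4] H Lavenant, S Zhang, YH Kim, G Schiebinger, Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* 34 (2024).

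[5] V Guan, J Janssen, N Lanzetti, A Terpin, G Schiebinger, E Robeva, Gradient-flow SDEs have unique transient population dynamics. *AISTATS* (2026), arXiv:2505.21770.

[6] P Yu, Q Li, On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814 (2026).

[7] ND Nguyen, V Malysheva, Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060 (2026).

[8] W Rundell, The determination of a parabolic equation from initial and final data. *Proc. AMS* 99 (1987).

[9] GR Richter, An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.* 41 (1981).

[10] G Bal, K Ren, Multi-source quantitative photoacoustic tomography in a diffusive regime. *Inverse Problems* 27 (2011).

[11] F Triki, Coefficient identification in parabolic equations with final data. arXiv:2005.05193 (2020).

[12] R Lyons, Y Peres, *Probability on Trees and Networks*. (Cambridge, 2016).

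[13] DL Donoho, RC Liu, Geometrizing rates of convergence, III. *Ann. Statist.* 19 (1991).

[14] H Bahouri, JY Chemin, R Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*. (Springer, 2011).

[15] NV Krylov, *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*. (AMS, 1996).

[16] AB Tsybakov, *Introduction to Nonparametric Estimation*. (Springer, 2009).

[17] A Agrachev, D Barilari, U Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. (Cambridge, 2019).

[18] MW Hirsch, CC Pugh, M Shub, *Invariant Manifolds*. (Springer, 1977).

## A Identifiability

### A.1 Standard estimates

Let $|\cdot|_a$ be the norm of $B^a_{\infty,\infty}(\mathbb R^d)$, applied to periodic functions. It is the Hölder norm for non-integer $a>0$. We use the following facts [14], whose constants do not depend on the period.

First, $|u|_0\lesssim\|u\|_\infty$ and $|\nabla u|_{a-1}\lesssim|u|_a$. Multiplication by a function bounded in $C^2$ is bounded for $-1\le a\le1$. On bounded time intervals, for $k\ge0$,

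$$|e^{t\Delta}u|_{a+k}\lesssim t^{-k/2}|u|_a,\qquad\Big|\int_0^te^{(t-s)\Delta}G_s\,ds\Big|_{a+2}\lesssim\sup_s|G_s|_a. \tag{4}$$

Let $J_t=\int_0^te^{s\Delta}ds$. Its inverse has symbol $|\xi|^2+t^{-1}\varphi(\sqrt t\,\xi)$, where $\varphi(\xi)=|\xi|^2/(e^{|\xi|^2}-1)$ is a Schwartz function. Hence

$$|J_t^{-1}u|_a\lesssim|u|_{a+2}+t^{-1}|u|_a. \tag{5}$$

For $\|\theta\|\le M$ and bounded times, the maximum principle bounds $\rho_t$ above and away from zero. Schauder estimates [15] and the equation bound $\ell_t,\dot\ell_t,\ddot\ell_t$ in $C^{\beta+2},C^\beta,C^{\beta-2}$ respectively. Applied to (2), they show that $\theta\mapsto\ell_t\in C^{\beta+2}$ is Lipschitz.

Finally, $\partial_t\dot\ell=\Delta\dot\ell+\nabla(2\ell+V)\cdot\nabla\dot\ell$ has a coefficient in $C^{\beta+1}$. Iterating (4) bounds $\dot\ell_t$ in $C^{\beta+3}$ away from $t=0$.

### A.2 Proof of Lemma 2.1

Uniformly for $f$ near $f^\circ$, the number $n$ of critical points is constant, and the distance from $x$ to the nearest one is at most $C|\nabla f(x)|$. The function $P=\nabla f\cdot\nabla\phi$ vanishes at critical points. If $\mathcal C$ is the set of critical values, it follows that

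$$|P(x)|\lesssim[P]_\alpha|\nabla f(x)|^\alpha,\qquad\operatorname{dist}(f(x),\mathcal C)\lesssim|\nabla f(x)|^2.$$

The ascent line $x_t$ from a non-critical point $x$ converges to a critical point $p$. Substituting $u=f(x_t)$, so that $du=|\nabla f|^2dt$, gives

$$|\phi(p)-\phi(x)|\le\int_0^\infty|P(x_t)|\,dt\lesssim[P]_\alpha\int_{\min f}^{\max f}\operatorname{dist}(u,\mathcal C)^{\alpha/2-1}du\lesssim[P]_\alpha .$$

The range of $\phi$ is therefore an interval covered by $n$ intervals of length $O([P]_\alpha)$. ∎

### A.3 Proof of Lemma 2.2

Put $\sigma=\sqrt\tau$ and use the variables $s=t/\tau\in[0,4]$ and $x/\sigma$. Until the last step, derivatives, norms and time subscripts refer to these variables, and constants are independent of $\tau$. Let $\psi_1,\psi_2$ be the values of $\tau F$ at $s=1,2$. Equation (2) becomes

$$(\partial_s-\Delta)z=\psi_1+(s-1)(\psi_2-\psi_1)+G_s,\qquad G_s=\sigma b_s\cdot\nabla z_s+\sigma^5R_s\cdot\nabla\phi. \tag{6}$$

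Here $\tau^2R_s$ is the gradient, in the original variable, of $\ell_s-(2-s)\ell_1-(s-1)\ell_2$. Thus $R_1=R_2=0$, and $b,\partial_sb,R,\partial_sR$ are bounded in $C^2$. Set

$$Z'=\sum_{i=0}^2|z_i|_{2+\alpha},\quad H=|\psi_1|_\alpha+|\psi_2|_\alpha,\quad E=\sigma^5\|\phi\|_\infty,\quad\Gamma=Z'+H+E.$$

*Regularity in time.* By (4) with $a=-1$, we have $\sup_s|z_s|_1\lesssim\Gamma+\sigma\sup_s|z_s|_1$. For small $\sigma$ this gives $|z_s|_1\lesssim\Gamma$. Equation (6) then gives $|\partial_sz_s|_{-1}\lesssim\Gamma$.

The function $y_s=s\,\partial_sz_s$ vanishes at $s=0$ and solves

$$(\partial_s-\Delta)y=\partial_sz+\sigma b\cdot\nabla y+s\big(\psi_2-\psi_1+\sigma\,\partial_sb\cdot\nabla z+\sigma^5\partial_sR\cdot\nabla\phi\big).$$

The same argument gives $|y_s|_1\lesssim\Gamma$. Consequently $|z_s-z_i|_1\lesssim|s-i|\Gamma$ for $i=1,2$: use the bound on $y$ when $s\ge1/2$, and the bound on $z$ otherwise. Since $R_i=0$,

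$$|G_i|_\alpha\lesssim Z',\qquad|G_s-G_i|_{-1}\lesssim|s-i|(\sigma\Gamma+E).$$

*Recovering the sources.* For $i=1,2$, Duhamel's formula gives

$$I_i:=\int_0^ie^{(i-s)\Delta}\big(\psi_1+(s-1)(\psi_2-\psi_1)\big)ds=z_i-e^{i\Delta}z_0-J_iG_i-\int_0^ie^{(i-s)\Delta}(G_s-G_i)\,ds.$$

In the norm $|\cdot|_{2+\alpha}$, the last integrand is at most $C(i-s)^{-(1+\alpha)/2}(\sigma\Gamma+E)$, which is integrable. Hence $|I_i|_{2+\alpha}\lesssim Z'+\sigma\Gamma+E$. The definition of $I_i$ also gives

$$J_1(\psi_2-\psi_1)=I_2-e^\Delta I_1-I_1,\qquad J_1\psi_1=I_1+\int_0^1s\,e^{s\Delta}(\psi_2-\psi_1)\,ds.$$

By (4) and (5), $H\lesssim Z'+\sigma\Gamma+E$. For small $\sigma$ we conclude that $\Gamma\lesssim Z'+E$.

*Returning to the original variables.* We have $\psi_2-\psi_1=\sigma^4X_1\phi$, and undoing the scaling multiplies $[\cdot]_\alpha$ by $\sigma^{-\alpha}$. This proves the first inequality. The second follows from the bounds on $\psi_1$, $z$ and $y$.

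Subtracting $c(t)$ from $z$ preserves the form of (6), because $c'$ is affine. It changes $\psi_2-\psi_1$ by a constant, which does not affect the seminorm. ∎

### A.4 Proof of Theorem 3.1

(a) With unknown $\psi=F_0$, equation (2) reads

$$(\partial_t-\Delta)z=\psi+G_t(z),\qquad G_t(z)=\nabla(2\ell_t+\tilde V+z_t)\cdot\nabla z_t+\nabla(\ell_t-\ell_0)\cdot\nabla\phi .$$

Given $z$ with $\sup_{t\le\tau}|z_t|_{\beta+1}\le1$, define

$$\psi=-J_\tau^{-1}\int_0^\tau e^{(\tau-s)\Delta}G_s(z)\,ds,\qquad z'_t=\int_0^te^{(t-s)\Delta}(\psi+G_s(z))\,ds.$$

Then $z'_0=z'_\tau=0$. By (4) and (5), uniformly in $\tau$,

$$|\psi|_\beta\lesssim\sup_t|G_t|_\beta,\qquad\sup_t|z'_t|_{\beta+1}\lesssim\sqrt\tau\sup_t|G_t|_\beta .$$

On this unit ball, $G$ is bounded and Lipschitz with values in $C^\beta$. For small $\tau$, the map $z\mapsto z'$ is therefore a contraction of the ball. At its fixed point,

$$\sup_t|G_t|_\beta\lesssim\sqrt\tau\sup_t|G_t|_\beta+\tau|\phi|_{\beta+1},$$

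so $|\psi|_\beta\lesssim\tau|\phi|_{\beta+1}$. Take $\tilde g=g+\psi-\Delta\phi-\nabla\ell_0\cdot\nabla\phi$.

(b) For small $\tau$, Lemma 2.1 applies to $f=\delta^1\ell$ with a constant independent of $\tau$. Since $\int\phi=0$, Lemma 2.2 gives

$$\|\phi\|_\infty\le C\tau^{(1-\alpha)/2}\|\phi\|_\infty+C_\tau Z.$$

Absorbing the first term and using Lemma 2.2 again, we obtain

$$\|\phi\|_\infty+|F_\tau|_\alpha+\sup_{t\le4\tau}\big(\|z_t\|_\infty+t\|\dot z_t\|_\infty\big)\le C_\tau Z. \tag{7}$$

If $Z=0$, then $\phi=0$ and $h=F_\tau=0$.

If only the normalised densities agree, the three functions $z_{i\tau}$ are constants. Subtract the quadratic $c(t)$ interpolating them. The same argument gives $\phi=0$ and $h=c'(\tau)$. ∎

## B Lower bounds

Put $m=\min(K-1,3)$ and

$$W_1=\lambda^{1/2},\quad W_2=(\log\lambda)^{1/2},\quad W_3=1,\qquad\varepsilon_m(\lambda)=\lambda^{-\beta-3-d/2}/W_m .$$

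If $\varepsilon_m(\lambda)\asymp N^{-1/2}$, then $\lambda^{-\beta}\asymp e_K(N)$. From now on $\lambda$ is large.

### B.1 Linearising the snapshots

For $\vartheta=\tilde\theta-\theta=(\phi,h,z_0)$, define

$$\|\vartheta\|_*=\|\phi\|_{C^1}+\|h+\Delta\phi\|_\infty+\|z_0\|_{C^1},\qquad A_t\vartheta=e^{tL}(\rho_0z_0)+\int_0^te^{(t-s)L}(\rho_sF_s)\,ds.$$

For fixed $\theta$, the map $A_t$ is linear.

**Lemma B.1.** *Uniformly for $\|\theta\|,\|\tilde\theta\|\le M$ and $t\le T$, we have $\|\tilde\rho_t-\rho_t-A_t\vartheta\|_\infty\lesssim\|\vartheta\|_*^2$.*

*Proof.* Apply Duhamel's formula to (2). The bound $\|\nabla e^{t\Delta}u\|_\infty\lesssim t^{-1/2}\|u\|_\infty$ and the singular Gronwall inequality give $\|z_t\|_{C^1}\lesssim\|\vartheta\|_*$.

The function $w_t=A_t\vartheta/\rho_t$ solves $\partial_tw=\Delta w+\nabla(2\ell+V)\cdot\nabla w+F$ with $w_0=z_0$. Hence $z-w$ solves this equation with zero initial value and source $\nabla(z+\phi)\cdot\nabla z$. The maximum principle gives $\|z_t-w_t\|_\infty\lesssim\|\vartheta\|_*^2$. Now expand $\tilde\rho_t=\rho_te^{z_t}$. ∎

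### B.2 Perturbations of small capacity

Take $\theta=\theta^\circ$ and $Y_t=\nabla(\ell_t-\ell_{t_1})$, so that $Y_{t_1}=0$.

**Lemma B.2.** *There are smooth functions $\chi=\chi_\lambda$ such that $\|\chi\|_{C^k}\le C_k\lambda^k$ for all $k$, $\Delta^2\chi(x_0)\gtrsim\lambda^4$, and*

$$\|\chi\|_{L^2}+\max_{1\le i\le K}\|Y_{t_i}\chi\|_{L^2}\lesssim\lambda^{1-d/2}/W_m .$$

*For $m=3$ the construction and its constants work for every design in $[0,T]$.*

*Proof.* In each dimension used below, let $\zeta$ and $\eta$ be smooth and supported in the unit ball. Take $\zeta(y)=|y|^4$ near $0$, and $\eta=1$ on the ball of radius $1/2$.

*Case $m=3$.* Take $\chi=\zeta(\lambda(x-x_0))$. Then $\|\chi\|_{H^1}\lesssim\lambda^{1-d/2}$.

*Case $m=1$.* If $Y_{t_2}(x_0)=0$, the same bump gives the stronger bound $\lambda^{-d/2}$. Otherwise choose smooth local coordinates $(y,y')\in\mathbb R\times\mathbb R^{d-1}$, centred at $x_0$, in which $Y_{t_2}=\partial_y$. Take $\chi=\eta(y/y_0)\zeta(\lambda y')$ with $y_0$ small and fixed. Both $\chi$ and $\partial_y\chi$ are bounded and supported on a set of volume $O(\lambda^{1-d})$.

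*Case $m=2$.* Choose orthonormal coordinates $(y,y')\in\mathbb R^2\times\mathbb R^{d-2}$ at $x_0$ so that the $y$-plane contains $Y_{t_2}(x_0)$ and $Y_{t_3}(x_0)$. With $\nu=\lfloor\frac14\log_2\lambda\rfloor$, take

$$\chi=\eta_\lambda(y)\zeta(\lambda y'),\qquad\eta_\lambda(y)=\frac1\nu\sum_{j=1}^\nu\eta(2^{-j}\lambda y).$$

The gradients of the summands are supported on non-overlapping annuli and have the same $L^2(\mathbb R^2)$ norm. Hence $\|Y_{t_i}(x_0)\cdot\nabla\chi\|_{L^2}\lesssim\nu^{-1/2}\lambda^{1-d/2}$.

The support of $\chi$ has diameter $O(\lambda^{-3/4})$ and volume $O(\lambda^{1/2-d})$. Replacing $Y_{t_i}(x_0)$ by $Y_{t_i}(x)$ therefore adds only $O(\lambda^{1/2-d/2})$, which also bounds $\|\chi\|_{L^2}$.

In every case, near $x_0$ we have $\lambda^{-4}\chi=|\mathsf B(x-x_0)|^4+O(|x-x_0|^5)$ for a fixed non-zero matrix $\mathsf B$. The bi-Laplacian of this quartic is positive. ∎

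### B.3 Proof of Theorem 3.2

Choose $\lambda$ with $\varepsilon_m(\lambda)=N^{-1/2}$, and set

$$\phi=c_0\lambda^{-\beta-4}\Delta\chi,\qquad h=-\Delta\phi-\nabla\ell_{t_1}\cdot\nabla\phi,\qquad z_0=0.$$

For a small fixed $c_0>0$ we have $\tilde\theta\in\Theta_r$. Moreover,

$$|h(x_0)|\gtrsim\lambda^{-\beta},\qquad\|\vartheta\|_*\lesssim\lambda^{-\beta-1},\qquad F_t=Y_t\phi .$$

The operator $L$ is elliptic with smooth coefficients, so $\|e^{sL}\|_{H^{-3}\to L^2}\lesssim s^{-3/2}$. The identity $L\int_0^te^{sL}ds=e^{tL}-1$ and elliptic regularity show that $\int_0^te^{sL}ds$ maps $H^{-2}$ to $L^2$, uniformly for $t\le T$. We also have

$$\|\rho_sF_s-\rho_tF_t\|_{H^{-3}}\lesssim|t-s|\,\|\phi\|_{H^{-2}}.$$

Adding and subtracting $\rho_tF_t$ in the definition of $A_t$ now gives

$$\|A_t\vartheta\|_{L^2}\lesssim\|Y_t\phi\|_{H^{-2}}+\|\phi\|_{H^{-2}}\lesssim\lambda^{-\beta-4}\big(\|Y_t\chi\|_{L^2}+\|\chi\|_{L^2}\big).$$

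The last step uses that the commutator $[Y_t,\Delta]$ has order two. By Lemmas B.1 and B.2, for $i\ge1$,

$$\|\tilde\rho_{t_i}-\rho_{t_i}\|_{L^2}\lesssim\varepsilon_m(\lambda)+\lambda^{-2\beta-2}\lesssim N^{-1/2}.$$

The initial densities are equal. The Kullback–Leibler divergence between the two Poisson experiments is thus at most $\sum_in_i\int(\tilde\rho_{t_i}-\rho_{t_i})^2/\rho_{t_i}\le C$.

Every test between the two models then has maximal error probability at least $e^{-C}/4$ [16, Thm. 2.2]. Hence $\mathcal R_N\gtrsim|h(x_0)|\gtrsim e_K(N)$. Using the case $m=3$ for an arbitrary design gives the uniform statement. ∎

## C Upper bounds

Assume (N1)–(N3), and let $K=m+1$ with $m\in\{1,2,3\}$. Choose first $\tau$ and then $r$ small. For all $\theta\in\Theta_r$ and $j\le3$, the function $\delta^j\ell$ is then as close to $f_j$ in $C^5$ as we require. In particular, (7) holds for every pair of models in $\Theta_r$.

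Constants may now depend on $\tau$, but they are uniform over $\Theta_r$. Write $\mathsf S\theta=(\rho_{i\tau})_{i=0}^K\in(L^2)^{K+1}$.

**Proposition C.1 (Modulus of continuity).** *If $\theta,\tilde\theta\in\Theta_r$ and $\|\mathsf S\tilde\theta-\mathsf S\theta\|\le\varepsilon_m(\lambda)$, then $|h(x_0)|\lesssim\lambda^{-\beta}$. For $m=1$ we also have $\|\tilde\theta-\theta\|_*\lesssim\lambda^{-\beta}$.*

Sections C.1–C.4 prove the proposition. We abbreviate $\varepsilon=\varepsilon_m(\lambda)$.

### C.1 Reduction to transport equations

Let $B=\beta+2+d/2$. Our assumption on $\beta$ gives $(\beta-\alpha)/B\ge3/4$. We have $\|z_{i\tau}\|_{L^2}\lesssim\varepsilon$ and $|z_{i\tau}|_{\beta+2}\lesssim1$. Since $L^2\subset B^{-d/2}_{\infty,\infty}$, interpolation gives $Z\lesssim\varepsilon^{(\beta-\alpha)/B}$.

Now $\varepsilon_1=\lambda^{-B-3/2}$, while $\varepsilon_2,\varepsilon_3\le\lambda^{-B-1}$. Combining (7) with the interpolation bound $|\phi|_{1+\alpha}\lesssim\lambda^{1+\alpha}(\|\phi\|_\infty+\lambda^{-\beta-2})$ gives

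$$\begin{aligned}
Z&\lesssim\lambda^{-\beta-17/16},&|\phi|_{1+\alpha}&\lesssim\lambda^{-\beta}&&(m=1),\\
Z&\lesssim\lambda^{-\beta-11/16},&|\phi|_{1+\alpha}&\lesssim\lambda^{-\beta+3/8}&&(m=2,3).
\end{aligned}\tag{8}$$

Since $h+\Delta\phi=F_\tau-\nabla\ell_\tau\cdot\nabla\phi$, the second assertion of the proposition follows. For the first, it remains to show

$$|D\phi(x_0)|+|D^2\phi(x_0)|\lesssim\lambda^{-\beta}. \tag{9}$$

By (2) and (3), for $j\le m$,

$$X_j\phi=P_j+Q_j,\qquad P_j=-\delta^j(\Delta z+b\cdot\nabla z),\qquad Q_j=\delta^j\dot z .$$

For open sets $U'\Subset U$, including $U'=U=\mathbb T^d$, we claim that

$$\|P_j\|_{H^{-2}}\lesssim\varepsilon,\qquad\|Q_j\|_{C^2(U')}\lesssim Z+\|\phi\|_{C^{1+\alpha}(U)}. \tag{10}$$

The first bound holds because $P_j$ involves $z$ only at observation times.

For the second, write $F_t=F_\tau+\nabla(\ell_t-\ell_\tau)\cdot\nabla\phi$. By (7), the parabolic $C^{\alpha/2,\alpha}$ norms of $F$ and $\dot F$ over $U$ are $O(Z+\|\phi\|_{C^{1+\alpha}(U)})$. Also by (7), $z$ and $\dot z$ are uniformly $O(Z)$ for $\tau/4\le t\le4\tau$.

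The interior Schauder estimate [15] bounds the $C^{1+\alpha/2,2+\alpha}$ norm of a solution on a smaller cylinder by its supremum and the $C^{\alpha/2,\alpha}$ norm of its source. Apply it first to (2), and then to

$$(\partial_t-\Delta-b\cdot\nabla)\dot z=\dot b\cdot\nabla z+\dot F.$$

This proves (10).

### C.2 Averaging along flows

Fix a smooth kernel $k$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. For a point $x_*$ and a multi-index $|\gamma|\le2$, put

$$\Lambda u=\int\lambda^dk(\lambda(x-x_*))\,\partial^\gamma u(x)\,dx .$$

Then $|\Lambda u-\partial^\gamma u(x_*)|\lesssim\lambda^{-\beta}|u|_{\beta+2}$.

**Lemma C.2.** *Let $\Psi_a$ be a continuous family of diffeomorphisms of $\mathbb T^d$, indexed by a ball of $\mathbb R^m$ and bounded in $C^3$ together with their inverses. Suppose that $\operatorname{dist}(\Psi_ax_*,\Psi_{a'}x_*)\ge c|a-a'|$. Then, with a constant independent of $c>0$,*

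$$\Big|\int w(a)\Lambda(P\circ\Psi_a)\,da\Big|\lesssim\lambda^{4+d/2}\|P\|_{H^{-2}}\min\big\{\|w\|_{L^1},\,(c\lambda)^{-m/2}\|w\|_{L^2}\big\}.$$

*Proof.* Integrating by parts and changing variables gives $\Lambda(P\circ\Psi_a)=\langle P,u_a\rangle$. Here $u_a$ is supported within distance $C/\lambda$ of $\Psi_ax_*$, and $\|u_a\|_{H^2}\lesssim\lambda^{4+d/2}$. This proves the bound involving $\|w\|_{L^1}$.

The supports of $u_a$ and $u_{a'}$ are disjoint unless $|a-a'|\le2C/(c\lambda)$. Expanding the square and using $2|w(a)w(a')|\le w(a)^2+w(a')^2$ gives

$$\Big\|\int w(a)u_a\,da\Big\|_{H^2}^2\lesssim\lambda^{8+d}(c\lambda)^{-m}\|w\|_{L^2}^2.\qquad∎$$

### C.3 Three snapshots

Let $f=\delta^1\ell$, and let $\Phi_s$ be the flow of $X_1=\nabla f$. By Section A.1, $f$ is bounded in $C^{\beta+3}$. Hence $\Phi_s$ is bounded in $C^{\beta+2}$ for $|s|\le1$.

*One step of the flow.* Gronwall's inequality gives $|X_1(\Phi_sx)-X_1(x)|\le(e^{Cs}-1)|X_1(x)|$. For a small fixed $s_0$ and $s,s'\in[0,s_0]$, it follows that

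$$\operatorname{dist}(\Phi_sx,\Phi_{s'}x)\ge\tfrac12|X_1(x)||s-s'|.$$

The function

$$G=\phi\circ\Phi_{s_0}-\phi=\int_0^{s_0}(P_1+Q_1)\circ\Phi_s\,ds$$

is bounded in $C^{\beta+2}$. Apply $\Lambda$ at a non-critical point $x$. Lemma C.2, (8) and (10) give

$$|DG(x)|+|D^2G(x)|\lesssim\lambda^{-\beta}+\lambda^{4+d/2}\varepsilon\,(\lambda|X_1(x)|)^{-1/2}\lesssim\lambda^{-\beta}|X_1(x)|^{-1/2}. \tag{11}$$

*Approach to the maximum.* Choose $0<\kappa<\mu$ and $0<\kappa'<2\kappa$ such that the upper limit in (N2) exceeds $-\kappa'$. We claim that, uniformly for $f$ in a $C^3$-neighbourhood of $f_1$,

$$|D\Phi_t(x_0)|+|D^2\Phi_t(x_0)|\lesssim e^{-\kappa t},\qquad|X_1(\Phi_tx_0)|\gtrsim e^{-\kappa't}. \tag{12}$$

For all such $f$, a small ball about $p$ is forward invariant, satisfies $D^2f\preceq-\kappa I$, and is reached from $x_0$ in bounded time. Put $\mathsf H_t=D^2f(\Phi_tx_0)$. Both $v_t=X_1(\Phi_tx_0)$ and $D\Phi_t(x_0)$ solve $\dot v=\mathsf H_tv$, so they are $O(e^{-\kappa t})$. The second derivative of $\Phi_t$ solves the same equation with a source $O(e^{-2\kappa t})$. This gives the first bound.

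For the second, let $q=\frac d{dt}\log|v|=v^\top\mathsf Hv/|v|^2$. Symmetry of $\mathsf H$ and the Cauchy–Schwarz inequality give

$$\dot q=2\Big(\frac{|\mathsf Hv|^2}{|v|^2}-q^2\Big)+\frac{v^\top\dot{\mathsf H}v}{|v|^2}\ge-Ce^{-\kappa t}.$$

For $f=f_1$, our choice of $\kappa'$ provides a time $t_*$ with $q(t_*)>-\kappa'+Ce^{-\kappa t_*}/\kappa$. This strict inequality persists for nearby $f$. It implies $q(t)\ge-\kappa'$ for all $t\ge t_*$, which proves (12).

*Summation.* Differentiate the identity $\phi=\phi\circ\Phi_{ns_0}-\sum_{j=0}^{n-1}G\circ\Phi_{js_0}$ once and twice at $x_0$, and let $n\to\infty$. By (11) and (12),

$$|D\phi(x_0)|+|D^2\phi(x_0)|\lesssim\lambda^{-\beta}\sum_{j\ge0}e^{-(\kappa-\kappa'/2)js_0}\lesssim\lambda^{-\beta}.$$

This proves (9) for $m=1$.

### C.4 Four and five snapshots

Let $m\in\{2,3\}$. We first show that, for each neighbourhood $U$ of $x_0$, there is a ball $U_1$ about $x_0$ such that

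$$\|\phi\|_{C^2(U_1)}\lesssim\lambda^{-\beta}+\|\phi\|_\infty+\max_{j\le m}\|Q_j\|_{C^2(U)} \tag{13}$$

whenever the $X_j$ are sufficiently close to $\nabla f_j$ in $C^4$.

*Random paths.* We use the standard lemma behind the Chow–Rashevskii theorem [17, §3.2]. It states that if smooth fields are bracket-generating at $x_0$, then every neighbourhood of $0\in\mathbb R^d$ contains a regular point $s^*$ of some map $s\mapsto\Xi_s(x_0)$. Here $\Xi_s$ is a composition of $d$ of their flows, run for times $s_1,\dots,s_d$.

Apply this to $\nabla f_1,\nabla f_2$, with $s^*$ so small that the path stays inside $U$. Both properties persist for the nearby fields $X_1,X_2$, whose flows we now use, and for starting points in a small ball $U_2$ about $x_0$. For a smooth probability density $\pi'$ supported near $s^*$, set

$$\bar\phi(x)=\int\pi'(s)\phi(\Xi_sx)\,ds .$$

The change of variables $x'=\Xi_sx$ writes $\bar\phi(x)$ as the integral of $\phi(x')$ against a kernel bounded in $C^2$. Therefore $\|\bar\phi\|_{C^2(U_2)}\lesssim\|\phi\|_\infty$.

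For $a\in\mathbb R^m$, let $\Phi^a$ be the time-one flow of $\sum_{j\le m}a_jX_j$. By the linear independence in (N3), there are $a_0>0$ and a ball $U_1$ such that

$$\operatorname{dist}(\Phi^ax,\Phi^{a'}x)\gtrsim|a-a'|\qquad(x\in U_1,\ |a|,|a'|\le a_0).$$

After shrinking both, these flows map a neighbourhood of $\overline{U_1}$ into $U_2$.

Let $\pi$ be the uniform probability density on $\{|a|\le a_0\}$. Averaging the identity $\phi\circ\Phi^a-\phi=\sum_j\int_0^1a_j(X_j\phi)\circ\Phi^{ua}du$ gives

$$\phi=\int\pi(a)\,\bar\phi\circ\Phi^a\,da-\int\pi(a)(\bar\phi-\phi)\circ\Phi^a\,da-\sum_{j\le m}\int w_j(a)(X_j\phi)\circ\Phi^a\,da. \tag{14}$$

The weights $w_j(a)=a_j\int_0^1u^{-m-1}\pi(a/u)\,du$ are supported in $\{|a|\le a_0\}$ and satisfy $|w_j(a)|\lesssim|a|^{1-m}$.

*The three terms.* Apply $\Lambda$ to (14) at a point $x_*\in U_1$. The first term contributes $O(\|\phi\|_\infty)$.

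In the second term, $\bar\phi-\phi$ is an integral, against a measure of bounded total variation, of functions $(X_j\phi)\circ\Xi'$. Here $j\in\{1,2\}$ and $\Xi'$ is an initial portion of the composition $\Xi_s$. Substitute $X_j\phi=P_j+Q_j$ there and in the third term. All contributions of $Q_j$ are $O(\|Q_j\|_{C^2(U)})$, because the weights are integrable.

For $P_j$ in the second term, use Lemma C.2 with $\Psi_a=\Xi'\circ\Phi^a$ and $w=\pi$. Since $m\ge2$, the result is $O(\lambda^{4+d/2-m/2}\varepsilon)=O(\lambda^{-\beta})$.

For $P_j$ in the third term, use the $L^1$ bound of Lemma C.2 on $|a|\le1/\lambda$ and its $L^2$ bound elsewhere. The contribution is at most a constant times

$$\lambda^{4+d/2}\varepsilon\Big[\lambda^{-1}+\lambda^{-m/2}\Big(\int_{1/\lambda}^{a_0}u^{1-m}du\Big)^{1/2}\Big]\lesssim\lambda^{3+d/2}W_m\,\varepsilon=\lambda^{-\beta}.$$

This proves (13).

*Removing the remainder.* Apply (13) with $U=\mathbb T^d$. By (8) and (10), $\|\phi\|_{C^2(U_1)}\lesssim\lambda^{-\beta+3/8}$. Interpolating with $\|\phi\|_\infty\lesssim\lambda^{-\beta-11/16}$ gives

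$$\|\phi\|_{C^{1+\alpha}(U_1)}\lesssim\lambda^{-\beta+\frac{17}{32}\cdot\frac38-\frac{15}{32}\cdot\frac{11}{16}}\le\lambda^{-\beta}.$$

By (10), $\|Q_j\|_{C^2(U)}\lesssim\lambda^{-\beta}$ on a smaller ball $U\Subset U_1$ about $x_0$. A second application of (13), with this $U$, proves (9). Both neighbourhoods depend only on $\theta^\circ$ and $x_0$, so they can be fixed before $\tau$ and $r$. This completes the proof of Proposition C.1. ∎

### C.5 The estimator

Split each sample by independent thinning into two Poisson samples of intensity $n\rho_{i\tau}$, where $n=N/(2K+2)$.

*A pilot from the first half.* Estimate the Fourier coefficients of each $\rho_{i\tau}$ up to frequency $N^{1/(2B)}$ by their empirical values. By Bernstein's inequality, all errors are $O(\sqrt{\log N/N})$ with probability at least $1-1/N$. On this event the $L^2$ error is

$$O\big(N^{-(\beta+2)/(2B)}\sqrt{\log N}\big)=O(N^{-2/5}).$$

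Fix a finite subset of $\Theta_r$ whose image is an $N^{-1}$-net of $\mathsf S\Theta_r$. Let $\bar\theta$ be the element whose image is closest to the estimate. Then $\|\mathsf S\bar\theta-\mathsf S\theta\|\lesssim N^{-2/5}$.

Apply the second assertion of Proposition C.1 to the first three snapshots. Since $\beta/(B+3/2)>2/3$, it gives $\|\theta-\bar\theta\|_*\lesssim N^{-4/15}$. For large $N$, the true model therefore lies in the convex set

$$\mathcal B=\{\theta'\in\Theta_r:\|\theta'-\bar\theta\|_*\le N^{-1/4}\}.$$

*A linear correction from the second half.* Let $A=(A_{i\tau})_{i\le K}$ be the linearisation at $\bar\theta$. By Lemma B.1,

$$\|\mathsf S\theta'-\mathsf S\bar\theta-A(\theta'-\bar\theta)\|\lesssim N^{-1/2}\qquad(\theta'\in\mathcal B). \tag{15}$$

Suppose that $\vartheta=(\phi,h,z_0)\in\mathcal B-\mathcal B$ and $\|A\vartheta\|\le N^{-1/2}$. Then (15) and Proposition C.1 give $|h(x_0)|\le\omega:=Ce_K(N)$.

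Let $\mathsf p$ be the Minkowski seminorm of the symmetric convex set $\mathcal B-\mathcal B$ on its linear span. By homogeneity, on that span,

$$|h(x_0)|\le\omega\big(\mathsf p(\vartheta)+\sqrt N\|A\vartheta\|\big).$$

Use the Hahn–Banach theorem to extend the functional $(\vartheta,A\vartheta)\mapsto h(x_0)$ from the graph of $A$ to the product space. This produces $u=(u_i)\in(L^2)^{K+1}$, depending only on $\bar\theta$ and $N$, with

$$\|u\|\le\omega\sqrt N,\qquad|h(x_0)-\langle u,A\vartheta\rangle|\le\omega\quad(\vartheta\in\mathcal B-\mathcal B).$$

With $x_{k,i}$ the points in the second half of snapshot $i$, define

$$\hat g=\bar g(x_0)+\sum_{i=0}^K\Big(\frac1n\sum_ku_i(x_{k,i})-\int u_i\,\bar\rho_{i\tau}\Big).$$

Condition on a pilot for which $\theta\in\mathcal B$. By (15), the bias is at most $\omega+C\|u\|N^{-1/2}\lesssim\omega$. The variance is $n^{-1}\sum_i\int u_i^2\rho_{i\tau}\lesssim\omega^2$.

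Finally, clip $\hat g$ to the range of $g(x_0)$ over $\Theta_r$. Failure of the pilot then adds $O(1/N)$ to the mean squared error. Thus $\mathcal R_N\lesssim e_K(N)$, and Theorem 3.2 gives the reverse bound.

### C.6 The conditions are generic

Conditions (N1) and (N3) are open. Given (N1), the proof of (12) shows that (N2) is open. It remains to prove density.

Adding a function to $g$ adds the same function to $f_1$. Morse functions are dense, so (N1) is dense.

For Morse $f_1$, a point failing (N2) lies on the stable manifold of a critical point that is not a maximum, or on the strong stable manifold of a maximum [18]. The latter is tangent to the eigenspaces of $-D^2f_1(p)$ with eigenvalue greater than $\mu$. These finitely many immersed manifolds have dimension less than $d$, so their union has measure zero. An arbitrarily small translation of the model therefore achieves (N2).

Condition (N3) follows from the non-vanishing of two determinants, each a polynomial in finitely many derivatives of $(V,g,\ell_0)$ at $x_0$. It suffices to exhibit one set of derivatives for which neither vanishes. Centre the coordinates at $x_0$ and take, locally,

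$$\ell_0=0,\qquad V=x_2x_3+\sum_{j=2}^d\frac{x_jx_1^{j-1}}{(j-1)!},\qquad g=x_1-\Delta V.$$

Then

$$f_1=x_1,\qquad f_2=\sum_{j=2}^d\frac{x_jx_1^{j-2}}{(j-2)!},\qquad f_3=\Delta f_2+\nabla V\cdot\nabla f_2+2.$$

The field $\nabla f_1$ is the first coordinate vector. For $0\le n\le d-2$, bracketing it $n$ times with $\nabla f_2$ gives $\nabla\partial_1^nf_2$, which at the origin is coordinate vector number $n+2$. These vectors span $\mathbb R^d$.

Also $\partial_3f_3(0)=1$, so the first three components of $\nabla f_1,\nabla f_2,\nabla f_3$ have determinant one at the origin. This proves the density of (N3) and completes the proof of Theorem 3.3. ∎
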